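# Two-State Hardness Proofs for Multi-model Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-model Markov decision process (MMDP) asks for one policy that maximizes a weighted average of its values in several Markov decision processes. Steimle, Kaufman and Denton proved that this problem is NP-hard over Markov policies and PSPACE-hard over history-dependent policies. We give short proofs of both statements. For the first, the decision maker has $k$ guesses at an endpoint of a hidden edge. For the second, she must tell whether a device that displays bits is faulty, where each clause of a formula describes one possible fault. This removes the mechanism by which earlier MMDP reductions record whether a clause has been satisfied. Both proofs apply directly to randomized policies and use only two states.

**Key words:** Markov decision processes; parameter ambiguity; computational complexity

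## 1. Introduction

A Markov decision process (MDP) describes a decision maker (DM) who controls a random system whose parameters she knows. In practice she may have several credible sets of parameters, for instance from clinical studies that disagree. The MMDP of Steimle et al. (2021) assigns a weight to each set and evaluates a single policy against all of them.

Their main theorem is that this change makes optimization intractable. The *non-adaptive* problem, in which an action may depend only on the current epoch and state, is NP-hard (their Proposition 6). The *adaptive* problem, in which it may depend on the whole history, is PSPACE-hard (their Proposition 3). In this article, we ask how little is needed to prove these two results.

### 1.1. Contributions

For the adaptive problem, the established reductions make each model evaluate a clause of a Boolean formula. The state must then record whether the clause has been satisfied. In our reduction, the model for a clause just displays values that falsify it, and the DM evaluates the formula herself. The system needs no memory: its transition probabilities do not even depend on the current state.

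For the non-adaptive problem, we observe that vertex cover is an MMDP with two states and a single transition rule.

The only outside results we use are the hardness of quantified satisfiability and of vertex cover. In particular, we need no theorem on the optimality of deterministic policies.

### 1.2. Organization of the paper

Section 2 states the two source problems and reviews earlier reductions. Section 3 defines the MMDP. Section 4 presents the results and the ideas behind them, and Section 5 concludes. The complete proofs are in Appendix A.

## 2. Background and literature review

We first record the results that we assume and then describe the work closest to ours.

### 2.1. Two classical problems

*Quantified satisfiability* (QSAT) asks whether a formula
$$\Phi=Q_1x_1\cdots Q_nx_n\,F(x_1,\dots,x_n)$$
is true, where $Q_t\in\{\exists,\forall\}$ and $F$ is a conjunction of clauses. It is PSPACE-complete (Stockmeyer and Meyer 1973; see also Garey and Johnson 1979). After trivial preprocessing, we may assume that there is at least one clause, that the clauses are distinct and nonempty, and that no variable occurs twice in a clause.

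*Vertex cover* asks whether a simple graph $G=(V,E)$ has a set of at most $k$ vertices that meets every edge. It is NP-complete (Karp 1972). We may assume $|E|\ge2$ and $1\le k\le|V|$.

### 2.2. Earlier reductions and related work

Papadimitriou and Tsitsiklis (1987) proved that partially observable MDPs are PSPACE-hard. Their reduction hides a random clause and tracks whether it becomes satisfied as the variables are assigned. Steimle et al. (2021) adapt this to MMDPs with one model per clause, and they credit an equivalent result to Le Tallec (2007). Chadès et al. (2012) prove PSPACE-completeness for the closely related hidden-model MDPs. For the non-adaptive problem, Steimle et al. reduce from 3-SAT using a chain of states indexed by the variables. Buchholz and Scheftelowitsch (2019) prove NP-hardness for an infinite horizon.

The simplest earlier construction that we know for this setting is that of van der Vegt et al. (2023, §4.2), stated for almost-sure reachability in multi-environment MDPs. It has three states per variable, a failure state, and a target state that is reached when the model's clause is satisfied. Its existential case gives NP-hardness for memoryless policies. Brice et al. (2026) and Bovy et al. (2026) study partially observable extensions.

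Our proofs have further antecedents in work on gathering information. Conitzer and Sandholm (2003, Theorems 3 and 4) study the identification of a hidden world state by queries. They prove NP-hardness by hiding an element of a set cover instance, and our vertex cover reduction is an MMDP form of that idea. They prove PSPACE-hardness by asking the agent to separate one distinguished world state from states representing clauses, an idea that we also use. Their reduction needs quadratically many auxiliary world states and queries, with large utilities, to enforce the order of the variables. Sabbadin et al. (2007) prove PSPACE-completeness for a general class of such problems.

Models that fix the outcome of one coin, followed by a guessing phase, appear in the memory lower bound of van der Vegt et al. (2023, Theorem 4). In Bovy et al. (2026, Proposition 6.2), satisfying a clause reveals information that helps the agent make a guess. We borrow the image of a stuck bit from circuit testing.

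## 3. Multi-model Markov decision processes

We use the formulation of Steimle et al. (2021).

**Definition 1 (MMDP).** An MMDP has decision epochs $1,\dots,T$, finite state and action sets $\mathcal S$ and $\mathcal A$, and a finite set $\mathcal M$ of distinct models with weights $\lambda_m\in(0,1)$ that sum to one. Model $m$ specifies an initial distribution, transition probabilities $p_t^m(s'\mid s,a)$, rewards $r_t^m(s,a)$, and terminal rewards $r_{T+1}^m(s)$. These data are rational and are listed explicitly for every epoch.

A policy $\pi$ selects action $a_t$ with probability $\pi_t(a_t\mid h_t)$, where $h_t=(s_1,a_1,\dots,a_{t-1},s_t)$ is the history. The same policy is used in every model. It is *Markov* if each $\pi_t$ depends on $h_t$ only through $s_t$.

**Definition 2 (Weighted value problem).** Find the maximum $W^*$ of
$$W(\pi)=\sum_{m\in\mathcal M}\lambda_m\,\mathbb E^{\pi,m}\Big[\sum_{t=1}^T r_t^m(s_t,a_t)+r_{T+1}^m(s_{T+1})\Big]$$
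and a policy that attains it. The *adaptive problem* allows all policies, and the *non-adaptive problem* allows only Markov policies.

Randomization is permitted in both problems. The maximum exists because $W$ is a polynomial in the action probabilities, which range over a compact set.

## 4. Analysis of MMDPs

We show that both problems are already hard when the only question is whether $W^*=1$.

### 4.1. General form of the instances

Call an MMDP *binary* if $\mathcal S=\{0,1\}$, every model starts in state $0$, the weights are equal, and the only reward is the terminal reward $r_{T+1}^m(s)=s$. Under a policy $\pi$ in model $m$, a run $(s_1,a_1,\dots,a_T,s_{T+1})$ with $s_1=0$ has probability
$$\prod_{t=1}^T\pi_t(a_t\mid h_t)\,p_t^m(s_{t+1}\mid s_t,a_t).\tag{1}$$
We call a run, or an initial part of one, *possible* in model $m$ if all of its factors in (1) are positive. Since every weight is positive,
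$$W(\pi)=1\iff\text{in every model, every possible run ends in state }1.\tag{2}$$

### 4.2. Analysis of the adaptive problem

**Proposition 1.** *The adaptive problem is PSPACE-hard. This holds even for binary MMDPs with two actions whose transition probabilities do not depend on the current state.*

Picture a device that displays one bit for each variable of $\Phi$, in order. A working device shows the bit that the DM requests at an existential variable and a random bit at a universal variable. Each clause describes a fault, in which the variables of that clause are stuck at the values that make it false. At the end, the DM must say whether the device works.

A faulty device always displays an assignment that falsifies $F$. Conversely, any falsifying assignment displayed by a working device could also have come from a faulty one. The DM can therefore avoid all error exactly when she can force a working device to satisfy $F$, that is, when $\Phi$ is true.

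### 4.3. Analysis of the non-adaptive problem

**Proposition 2.** *The non-adaptive problem is NP-hard. This holds even for binary MMDPs whose transitions are deterministic and do not depend on the epoch.*

Here the models are the edges of a graph and the actions are its vertices. The DM wins if one of her $k$ actions is an endpoint of the hidden edge. She is sure to win exactly when her guesses form a vertex cover.

**Remark 1.** Two states are necessary for these results, unless the complexity classes involved collapse to P. With one state, the distribution of the actions is the same in all models, so it is optimal to maximize $\sum_m\lambda_m r_t^m$ separately at each epoch.

Table 1 compares the constructions. The earlier ones store the variable index in the state. For a fair comparison, the table also counts the states of Proposition 1 after each state $s$ is replaced by the pair $(t,s)$, which makes the transitions independent of the epoch.

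**Table 1.** The reductions, where $n$ is the number of Boolean variables.

| Problem | Reduction | States | What the state records |
|---|---|---|---|
| Adaptive | Steimle et al. | $6n+2$ | variable, truth value, status of the clause |
| Adaptive | van der Vegt et al. | $3n+2$ | variable, truth value, status of the clause |
| Adaptive | Proposition 1 | $2$ (or $2n+3$ with the epoch) | last bit displayed |
| Non-adaptive | Steimle et al. | $n+2$ | variable, status of the clause |
| Non-adaptive | Proposition 2 | $2$ | whether the edge has been hit |

## 5. Conclusions

We have reproved both hardness results of Steimle et al. (2021) on the smallest nontrivial state space. The non-adaptive proof keeps the familiar principle of one model per constraint, but needs no chain of variables and no cases for signs of literals. The adaptive proof removes clause tracking altogether. It shows that the DM's choice of what to learn about the model is enough to make the problem PSPACE-hard, even when the state has no influence on later transitions.

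## Appendix A: Proofs

Both constructions take polynomial time. Under the assumptions of Section 2.1, each produces at least two models, all distinct, as Definition 1 requires.

**Proposition 1.** *The adaptive problem is PSPACE-hard. This holds even for binary MMDPs with two actions whose transition probabilities do not depend on the current state.*

*Proof of Proposition 1.* Given a QSAT instance $\Phi$, form a binary MMDP with $\mathcal A=\{0,1\}$, $T=n+1$, and the following models.

- In the *working model*, for $t\le n$, the state $s_{t+1}$ equals $a_t$ if $Q_t=\exists$ and is a fair random bit if $Q_t=\forall$. The last transition is $s_{T+1}=a_T$.
- For each clause $C$, *model $C$* is the working model with two changes. Whenever $x_t$ occurs in $C$, the state $s_{t+1}$ is the value of $x_t$ that makes its literal in $C$ false. The last transition is $s_{T+1}=1-a_T$.

Write $\sigma_t=s_{t+1}$ and read $\sigma=(\sigma_1,\dots,\sigma_n)$ as an assignment. Call a prefix $(\sigma_1,\dots,\sigma_t)$ *true* or *false* according to the value of
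$$Q_{t+1}x_{t+1}\cdots Q_nx_n\,F(\sigma_1,\dots,\sigma_t,x_{t+1},\dots,x_n).$$

Suppose that $\Phi$ is true. At each existential epoch, let the DM choose a bit that extends the observed prefix to a true one, if such a bit exists. Let her last action be $a_T=F(\sigma)$, and let all other choices be $0$. In the working model the prefix stays true, so $a_T=1$. In model $C$ the assignment falsifies $C$, so $a_T=0$. Every possible run therefore ends in state $1$, and $W^*=1$.

Suppose that $\Phi$ is false, and let $\pi$ be any policy. Build a sequence $(s_1,a_1,\dots,s_T,a_T)$ that is possible in the working model as follows. At every epoch take an action to which $\pi$ gives positive probability, and at universal epochs take a bit that keeps the prefix false. At existential epochs, either bit keeps it false. The resulting $\sigma$ thus falsifies some clause $C$.

The same sequence is possible in model $C$, since each bit that this model forces is already the bit in $\sigma$ and all the other factors are unchanged. The two models respond to $a_T$ with opposite final states, so one of them has a possible run ending in state $0$. By (2), $W(\pi)<1$. Hence $W^*=1$ if and only if $\Phi$ is true. $\square$

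**Proposition 2.** *The non-adaptive problem is NP-hard. This holds even for binary MMDPs whose transitions are deterministic and do not depend on the epoch.*

*Proof of Proposition 2.* Given a vertex cover instance $(G,k)$, form a binary MMDP with $\mathcal A=V$, $\mathcal M=E$ and $T=k$. In model $e$, the state becomes $1$ if the action is an endpoint of $e$ and is otherwise unchanged.

If $G$ has a cover of size at most $k$, list it as $a_1,\dots,a_k$, with repetitions if necessary. Playing $a_t$ at epoch $t$ is a Markov policy that ends in state $1$ in every model, so $W^*=1$.

Conversely, suppose that $W(\pi)=1$ for a Markov policy $\pi$. For each $t$, pick a vertex $a_t$ with $\pi_t(a_t\mid 0)>0$. If an edge $e$ contained none of these vertices, the run $(0,a_1,0,\dots,a_k,0)$ would be possible in model $e$, contrary to (2). Thus $\{a_1,\dots,a_k\}$ is a vertex cover. $\square$
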